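# A Short Proof of Max-Min Duality for Weak Optimal Transport Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolesov et al. (2024) showed that the value of the weak Optimal Transport (OT) barycenter problem equals that of a max-min problem over congruent potentials and transport plans. Their proof combines weak OT duality, Sion's minimax theorem and measurable selection. We give a one-page proof that uses none of these. It also does not use the lower semicontinuity theorem on which weak OT duality rests. The three steps are a telescoping sum, the parallelogram law and Fatou's lemma. The proof covers every cost allowed in the original theorem and yields the existence of a barycenter. We also derive the three accompanying quality bounds, with their original constants, from one inequality.

## 1. Introduction

An OT barycenter of several probability distributions minimizes their weighted transport cost to a common target (Agueh & Carlier, 2011). Kolesov et al. (2024) compute barycenters for general weak costs by an adversarial method. Their main theorem justifies this method: the unknown target can be removed from the problem if the weighted sum of the dual potentials is required to vanish.

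The statement is simple, but the arguments known to us depend on

- **a)** a minimax or convex duality theorem in an infinite-dimensional space;
- **b)** lower semicontinuity of the weak transport cost under weak convergence of plans. This is delicate, because the conditional distributions of convergent plans need not converge.

**Contribution.** We remove both dependencies.

1. We prove the max-min formula at full strength from basic measure theory (§4.1, Appendix A.1). A finite recursion replaces **a)**. We avoid **b)** by choosing plans whose conditional distributions do converge.
2. We give a short common proof of the quality bounds for classical, KL and energy costs (§4.2, Appendix A.2).

Both results are due to Kolesov et al. (2024), apart from a mild relaxation of the hypotheses. The devices we use are classical and are credited in §3. Our contribution is the proof obtained by combining them.

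**Notations.** The spaces $\mathcal X,\mathcal X_1,\dots,\mathcal X_K$ are Polish, and $\mathcal Y$ is a nonempty compact metric space. This includes the compact Euclidean sets of the original paper. We write $\mathcal C(\mathcal Y)$ for the continuous real functions with the supremum norm, and $\mathcal P(\mathcal Y)$ for the Borel probability measures with the weak topology. The first space is separable, and the second is compact and metrizable.

The set $\Pi(\mathbb P)$ consists of the distributions (*plans*) on $\mathcal X\times\mathcal Y$ with first marginal $\mathbb P$. The second marginal of $\pi$ is $\pi^{\mathcal Y}$, and $\Pi(\mathbb P,\mathbb Q)=\{\pi\in\Pi(\mathbb P):\pi^{\mathcal Y}=\mathbb Q\}$. We identify a plan with its Borel kernel $x\mapsto\pi(\cdot|x)\in\mathcal P(\mathcal Y)$, defined $\mathbb P$-almost everywhere. Since the first marginal is fixed, averaging plans amounts to averaging kernels.

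## 2. Background

We recall weak OT (§2.1) and then write the barycenter problem as a constrained problem over plans (§2.2).

### 2.1. Classical and Weak Optimal Transport

Call a cost $C:\mathcal X\times\mathcal P(\mathcal Y)\to(-\infty,+\infty]$ **admissible** if it is Borel and bounded below, and each $C(x,\cdot)$ is convex and lower semicontinuous. The weak OT cost (Gozlan et al., 2017) is

$$\mathrm{OT}_C(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int C\big(x,\pi(\cdot|x)\big)\,d\mathbb P(x).$$

Classical OT is the case $C(x,\mu)=\int c(x,y)\,d\mu(y)$.

Kolesov et al. (2024) work with *appropriate* costs, which are bounded below, convex in $\mu$ and jointly lower semicontinuous. Every appropriate cost is admissible.

### 2.2. Classical and Weak OT Barycenter

Fix distributions $\mathbb P_k$ on $\mathcal X_k$, admissible costs $C_k$, and weights $\lambda_k>0$ with $\sum_{k=1}^K\lambda_k=1$. A barycenter is a minimizer in

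$$\mathcal L^*=\inf_{\mathbb Q\in\mathcal P(\mathcal Y)}\sum_k\lambda_k\,\mathrm{OT}_{C_k}(\mathbb P_k,\mathbb Q).$$

Let $\boldsymbol\Pi=\prod_k\Pi(\mathbb P_k)$. For a tuple $\pi=(\pi_1,\dots,\pi_K)\in\boldsymbol\Pi$, put

$$F(\pi)=\sum_k\lambda_k\int C_k\big(x,\pi_k(\cdot|x)\big)\,d\mathbb P_k(x).$$

This functional is convex and bounded below. Call $\pi$ **consistent** if $\pi_1^{\mathcal Y}=\dots=\pi_K^{\mathcal Y}$. Merging the infima over $\mathbb Q$ and over plans gives

$$\mathcal L^*=\inf\{F(\pi):\pi\in\boldsymbol\Pi\text{ is consistent}\}.\tag{1}$$

## 3. Related works

We first review the existing duality proofs and then the sources of our argument.

**Barycenter duality.** The quadratic case goes back to Agueh & Carlier (2011). For general weak costs, Kolesov et al. (2024) extend the entropic argument of Kolesov et al. (2023). They apply weak OT duality to each summand and exchange infimum and supremum by Sion's theorem (1958). They then obtain congruence from properties of $C$-transforms and return to plans by measurable selection. Later duality results treat semi-unbalanced barycenters with classical costs (Gazdieva et al., 2025) and barycentric weak costs (Krannich, 2026).

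**Weak OT duality** is due to Gozlan et al. (2017), Alibert et al. (2019) and Backhoff-Veraguas et al. (2019). The last paper proves lower semicontinuity of the cost in its Proposition 2.8, by lifting plans to $\mathcal P(\mathcal X\times\mathcal P(\mathcal Y))$. It then applies the Fenchel–Moreau theorem and measurable selection. The treatment of compact spaces in Peyré (2025, Proposition 12.35) also invokes lower semicontinuity of the integral functional. So does the proof of Beiglböck et al. (2025, Theorem 2.5), which already allows costs that are only measurable in $x$.

**Direct minimax arguments.** The shortest alternative we know applies a minimax theorem directly to the Lagrangian of (1). Asadulaev et al. (2024, §4.1) point to such a use of minimax theorems for two marginals. This route avoids $C$-transforms and selection, but it still requires both **a)** and **b)**.

**Sources of our argument.** Step 1 of our proof is dual ascent with primal averaging (see Nedić & Ozdaglar, 2009). Its estimate is the standard one for online gradient descent (Zinkevich, 2003), in the quadratically penalized form discussed by McMahan (2013). Freund & Schapire (1999) used a regret estimate to prove the finite minimax theorem.

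Step 2 is the classical least-norm argument for nested convex sets. Beiglböck et al. (2012) use it as an elementary substitute for Komlós' theorem. Passing to pointwise limits of averaged kernels, as in Step 3, is an idea of Balder (1990); see Yang & Yang (2026) for a recent use. Our coordinates on $\mathcal P(\mathcal Y)$ are a mean embedding of the kind used by Gretton et al. (2012).

## 4. Proposed Approach

In §4.1 we state the duality theorem and describe the argument. In §4.2 we state the quality bounds. Complete proofs are in Appendix A.

### 4.1. Maximin formulation of the weak OT barycenter

Potentials $f=(f_1,\dots,f_K)\in\mathcal C(\mathcal Y)^K$ are **congruent** if $\sum_k\lambda_kf_k\equiv0$. Define

$$\mathcal V(f,\pi)=F(\pi)-\sum_k\lambda_k\int f_k\,d\pi_k^{\mathcal Y},\qquad \mathcal L(f)=\inf_{\pi\in\boldsymbol\Pi}\mathcal V(f,\pi).$$

These are the functionals of Kolesov et al. (2024). By definition,

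$$\mathcal V(f,\pi)=F(\pi)\quad\text{if $f$ is congruent and $\pi$ is consistent.}\tag{2}$$

**Theorem 4.1** (Max-min duality; cf. Kolesov et al., 2024, Theorem 4.1). *For admissible costs,*

$$\mathcal L^*=\sup_{f\ \mathrm{congruent}}\ \inf_{\pi\in\boldsymbol\Pi}\mathcal V(f,\pi),$$

*where the common value may be $+\infty$. Moreover, the infimum in (1) is attained, so a barycenter exists.*

**Outline.** Let $\mathcal D$ be the right-hand side. We measure the disagreement between the marginals $\pi_k^{\mathcal Y}$ by a vector $d(\pi)$ in a Hilbert space and consider the nested convex sets

$$S_n=\big\{\pi\in\boldsymbol\Pi:\ F(\pi)+n\|d(\pi)\|^2\le\mathcal D+2/n\big\}.$$

The average of $n^2$ successive approximate best responses lies in $S_n$. Elements of $S_n$ whose kernels have nearly least $L^2$ norm form a Cauchy sequence. Their limit is consistent and costs at most $\mathcal D$.

**Relation to prior works.** Table 1 lists what each argument imports, including what is used inside the results it cites.

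| Ingredient | Kolesov et al. (2024) | Direct minimax (§3) | This paper |
|---|:-:|:-:|:-:|
| Lower semicontinuity under weak convergence of plans | yes | yes | no |
| Minimax theorem | yes | yes | no |
| Weak OT duality | yes | no | no |
| Measurable selection | yes | no | no |
| Properties of $C$-transforms | yes | no | no |

*Table 1. Ingredients of the proofs of Theorem 4.1.*

The max-min form of weak OT duality (Korotin et al., 2023) now follows as a special case. Take $K=2$, equal weights and $(\mathbb P_1,C_1)=(\mathbb P,C)$. Let $\mathcal X_2$ be a point, and let $C_2$ equal $0$ at $\mathbb Q$ and $+\infty$ elsewhere. Multiplying Theorem 4.1 by two gives

$$\mathrm{OT}_C(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal C(\mathcal Y)}\inf_{\pi\in\Pi(\mathbb P)}\Big\{\int C\big(x,\pi(\cdot|x)\big)\,d\mathbb P(x)-\int f\,d\pi^{\mathcal Y}+\int f\,d\mathbb Q\Big\}.$$

### 4.2. Quality bounds

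In this subsection, $\mathcal X_k$ and $\mathcal Y$ are compact Euclidean sets, the ground costs $c_k$ are continuous, and $\mu_0\in\mathcal P(\mathcal Y)$. As in the original paper, $\mathbb W_2^2$ is the OT cost for $\frac12\|y-y'\|^2$, and $\rho_{\rm TV}(a,b)=\sup_A|a(A)-b(A)|$. For a continuous semimetric $\ell$ of negative type, the squared energy distance is

$$\mathcal E_\ell^2(a,b)=-\iint\ell(y,y')\,d(a-b)(y)\,d(a-b)(y').$$

It is a nonnegative quadratic form in $a-b$.

**Theorem 4.2** (Quality bounds; cf. Kolesov et al., 2024, Theorem 4.2). *Let $C_k(x,\mu)=\int c_k(x,y)\,d\mu(y)+R(\mu)$, with $R$ as below. Let $\pi^*$ attain (1), let $\hat f$ be congruent, and let $\hat\pi\in\boldsymbol\Pi$. Put*

$$\delta_1=\mathcal V(\hat f,\hat\pi)-\mathcal L(\hat f),\qquad\delta_2=\mathcal L^*-\mathcal L(\hat f).$$

1. *If $R=0$, $\mathcal Y$ is convex, and all functions $c_k(x,\cdot)-\hat f_k$ are $\beta$-strongly convex with $\beta>0$, then*
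$$\sum_k\lambda_k\int\mathbb W_2^2\big(\hat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big)\,d\mathbb P_k(x)\le\frac2\beta(\delta_1+\delta_2).$$

2. *If $R=\epsilon\,\mathrm{KL}(\cdot\,\|\mu_0)$ with $\epsilon>0$, then*
$$\sum_k\lambda_k\,\rho_{\rm TV}(\hat\pi_k,\pi_k^*)^2\le\frac1\epsilon(\delta_1+\delta_2).$$

3. *If $R=\gamma\,\mathcal E_\ell^2(\cdot,\mu_0)$ with $\gamma>0$, then*
$$\sum_k\lambda_k\int\mathcal E_\ell^2\big(\hat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big)\,d\mathbb P_k(x)\le\frac2\gamma(\delta_1+\delta_2).$$

The original proof obtains an exact minimizer of $\mathcal V(\hat f,\cdot)$ separately in each case. We only evaluate $\mathcal V(\hat f,\cdot)$ halfway between $\hat\pi$ and $\pi^*$. As a result, statement 2 no longer needs $\mu_0$ to have a positive continuous density.

## 5. Discussion

**Potential impact.** The duality behind neural barycenter solvers can be presented in full without first developing weak OT theory. The same page proves the existence of barycenters and the two-marginal max-min formula.

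**Limitations.** **(a)** As in the original theorem, $\mathcal Y$ is compact, and the supremum over potentials is not claimed to be attained. **(b)** We do not rewrite $\mathcal L(f)$ as an integral of pointwise $C$-transforms. That identity is a measurable selection statement and is not part of the theorem. **(c)** Our comparison concerns complete arguments. The direct minimax route takes fewer lines if **a)** and **b)** are quoted, but those two results contain the difficulty.

## A. Proofs

### A.1. Proof of Theorem 4.1

Let $\mathcal D=\sup_{f\text{ congruent}}\mathcal L(f)$. By (1) and (2), $\mathcal D\le\mathcal L^*$. Also $\mathcal D\ge\mathcal L(0)=\inf F>-\infty$. It suffices to find a consistent $\pi^*$ with $F(\pi^*)\le\mathcal D$. If $\mathcal D=+\infty$, any tuple $(\mathbb P_k\otimes\mathbb Q)_k$ will do, so assume that $\mathcal D$ is finite.

**Coordinates.** Choose a sequence $(\varphi_j)_{j\ge1}$ dense in the unit ball of $\mathcal C(\mathcal Y)$, and set

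$$m(\mu)=\Big(2^{-j}\int\varphi_j\,d\mu\Big)_{j\ge1}\in\ell^2 .$$

The map $m$ is affine, continuous and injective on $\mathcal P(\mathcal Y)$, and $\|m(\mu)\|\le1$.

Let $H=\{z\in(\ell^2)^K:\sum_k\lambda_kz_k=0\}$, with inner product $\langle z,w\rangle=\sum_k\lambda_k\langle z_k,w_k\rangle_{\ell^2}$. Define the affine map $d:\boldsymbol\Pi\to H$ by

$$d(\pi)_k=m(\pi_k^{\mathcal Y})-\sum_l\lambda_l\,m(\pi_l^{\mathcal Y}).$$

Then $d(\pi)=0$ exactly when $\pi$ is consistent. Also $\|d(\pi)\|\le1$, since a variance is at most the second moment.

For $z\in H$, the uniformly convergent series $f_k=-\sum_j2^{-j}z_{k,j}\varphi_j$ define congruent potentials with $\mathcal V(f,\pi)=F(\pi)+\langle z,d(\pi)\rangle$. Hence

$$\inf_{\pi\in\boldsymbol\Pi}\big\{F(\pi)+\langle z,d(\pi)\rangle\big\}\le\mathcal D\qquad\text{for every }z\in H.\tag{3}$$

For $n\ge1$, the sets

$$S_n=\big\{\pi\in\boldsymbol\Pi:\ F(\pi)+n\|d(\pi)\|^2\le\mathcal D+2/n\big\}$$

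are convex and decrease with $n$.

**Step 1: each $S_n$ is nonempty.** Put $s_0=0$. For $i=1,\dots,n^2$, use (3) to choose $\pi^i\in\boldsymbol\Pi$ with

$$F(\pi^i)+\tfrac2n\langle s_{i-1},d(\pi^i)\rangle\le\mathcal D+\tfrac1n,$$

and put $s_i=s_{i-1}+d(\pi^i)$. Since $\|s_i\|^2-\|s_{i-1}\|^2\le2\langle s_{i-1},d(\pi^i)\rangle+1$, we have

$$F(\pi^i)+\tfrac1n\big(\|s_i\|^2-\|s_{i-1}\|^2\big)\le\mathcal D+\tfrac2n.$$

Average over $i$, and let $\bar\pi=n^{-2}\sum_i\pi^i$. The squares telescope, $s_{n^2}=n^2d(\bar\pi)$, and $F$ is convex. Therefore $F(\bar\pi)+n\|d(\bar\pi)\|^2\le\mathcal D+2/n$, that is, $\bar\pi\in S_n$.

**Step 2: a Cauchy sequence of kernels.** Consider the affine map

$$u(\pi)=\big(x\mapsto m(\pi_k(\cdot|x))\big)_{k=1}^K$$

from $\boldsymbol\Pi$ into the unit ball of the Hilbert space $\bigoplus_kL^2(\lambda_k\mathbb P_k;\ell^2)$. The numbers $r_n=\inf_{\pi\in S_n}\|u(\pi)\|^2$ are nondecreasing, with limit $r\le1$. Choose $\sigma^n\in S_n$ with $\|u(\sigma^n)\|^2\le r+1/n$.

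For $p\ge n$, the midpoint of $\sigma^n$ and $\sigma^p$ lies in $S_n$. By the parallelogram law,

$$\|u(\sigma^n)-u(\sigma^p)\|^2=2\|u(\sigma^n)\|^2+2\|u(\sigma^p)\|^2-4\Big\|u\Big(\frac{\sigma^n+\sigma^p}2\Big)\Big\|^2\le4\Big(r-r_n+\frac1n\Big).$$

Thus $(u(\sigma^n))$ is Cauchy.

**Step 3: the limit.** A Cauchy sequence in $L^2$ has an almost everywhere convergent subsequence. Pass to one, so that $m(\sigma_k^n(\cdot|x))$ converges for each $k$ and $\mathbb P_k$-almost every $x$.

Since $\mathcal P(\mathcal Y)$ is compact, $m$ is a homeomorphism onto a closed set. Hence $\sigma_k^n(\cdot|x)$ converges weakly to a probability measure $\pi_k^*(\cdot|x)$ for almost every $x$. On the exceptional Borel null set, let $\pi_k^*(\cdot|x)$ be a fixed probability measure. Pointwise limits of Borel kernels are Borel, so this defines $\pi^*\in\boldsymbol\Pi$.

The costs are bounded below and each $C_k(x,\cdot)$ is lower semicontinuous. Fatou's lemma therefore gives

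$$F(\pi^*)\le\liminf_nF(\sigma^n)\le\mathcal D.$$

By dominated convergence, $(\sigma_k^n)^{\mathcal Y}\to(\pi_k^*)^{\mathcal Y}$ weakly. Since $\sigma^n\in S_n$,

$$\|d(\pi^*)\|^2=\lim_n\|d(\sigma^n)\|^2\le\lim_n\frac{\mathcal D+2/n-\inf F}{n}=0.$$

So $\pi^*$ is consistent, and $\mathcal L^*\le F(\pi^*)\le\mathcal D\le\mathcal L^*$. $\qquad\blacksquare$

### A.2. Proof of Theorem 4.2

The consistent tuple $(\mathbb P_k\otimes\mu_0)_k$ has finite cost, so $\mathcal L^*$ and $\mathcal L(\hat f)$ are finite. We may assume $\delta_1<\infty$. By (2), $\mathcal L^*=\mathcal V(\hat f,\pi^*)$. Hence, for every $\sigma\in\boldsymbol\Pi$,

$$\delta_1+\delta_2\ge\mathcal V(\hat f,\hat\pi)+\mathcal V(\hat f,\pi^*)-2\mathcal V(\hat f,\sigma).\tag{4}$$

*Proof of statement 1 (classical cost).* Let $\sigma_k(\cdot|x)$ be the law of $(y+y')/2$, where $y\sim\hat\pi_k(\cdot|x)$ and $y'\sim\pi_k^*(\cdot|x)$ are independent. Strong convexity of $g=c_k(x,\cdot)-\hat f_k$ gives

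$$g(y)+g(y')-2g\Big(\frac{y+y'}2\Big)\ge\frac\beta4\|y-y'\|^2.$$

The expectation of the right-hand side is at least $\frac\beta2\mathbb W_2^2\big(\hat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big)$. Integrate over $x$, sum with weights $\lambda_k$, and apply (4).

In the other two cases, take $\sigma=(\hat\pi+\pi^*)/2$. The terms containing $c_k$ and $\hat f_k$ are affine in the plans, so they cancel in (4).

*Proof of statement 2 (KL cost).* Fix $k$, and write $a=\hat\pi_k$, $b=\pi_k^*$, $h=(a+b)/2$ and $\nu=\mathbb P_k\otimes\mu_0$. By the chain rule, $\int\mathrm{KL}(a(\cdot|x)\|\mu_0)\,d\mathbb P_k(x)=\mathrm{KL}(a\|\nu)$, and likewise for $b$ and $h$. All three quantities are finite. Expanding the logarithms gives the parallelogram identity of Csiszár (1975):

$$\mathrm{KL}(a\|\nu)+\mathrm{KL}(b\|\nu)-2\,\mathrm{KL}(h\|\nu)=\mathrm{KL}(a\|h)+\mathrm{KL}(b\|h).$$

Pinsker's inequality states that $\mathrm{KL}(a\|h)\ge2\rho_{\rm TV}(a,h)^2$ for all probability measures $a,h$ (Tsybakov, 2009, Lemma 2.5). Since $\rho_{\rm TV}(a,h)=\rho_{\rm TV}(b,h)=\frac12\rho_{\rm TV}(a,b)$, the right-hand side above is at least $\rho_{\rm TV}(a,b)^2$. Multiply by $\epsilon\lambda_k$, sum over $k$, and apply (4).

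*Proof of statement 3 (energy cost).* Write $a=\hat\pi_k(\cdot|x)$ and $b=\pi_k^*(\cdot|x)$. The parallelogram law for the quadratic form $\mathcal E_\ell^2$ gives

$$\mathcal E_\ell^2(a,\mu_0)+\mathcal E_\ell^2(b,\mu_0)-2\,\mathcal E_\ell^2\Big(\frac{a+b}2,\mu_0\Big)=\frac12\,\mathcal E_\ell^2(a,b).$$

Multiply by $\gamma\lambda_k$, integrate over $x$, sum over $k$, and apply (4). $\qquad\blacksquare$

### A.3. Intuition behind the proof of Theorem 4.1

Step 1 is an idealized adversarial training loop. The plans respond to the current potentials, and the potentials then move along $d(\pi^i)$, the gradient of the objective in $z$. This gradient is centered, so the potentials remain congruent. A persistent disagreement between the marginals would make $\|s_i\|^2$ grow quadratically, whereas a finite dual value permits only linear growth.

Step 2 deals with oscillation. For example, let $b_n(x)$ be the $n$-th binary digit of a uniform $x\in[0,1]$. The plans with kernels $\delta_{b_n(x)}$ converge weakly, but no subsequence of these kernels converges almost everywhere. A lower semicontinuity theorem must handle every such sequence. Duality needs only one sequence with $\sigma^n\in S_n$, and choosing kernels of nearly least norm rules the oscillation out.
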